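\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\Cl}{\mathcal{C}(\alpha,\beta)}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Detecting a Periodic Change with False Alarm Probability Controlled under Every Stationary Noise:\\ An Iterated-Logarithm Penalty in Pollak's Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Detection of a change from an i.i.d.\ law to an independent and periodically identically distributed law of least period $T\ge2$ is studied when the probability of an alarm in the first $\beta$ samples must be at most $\alpha$ for every stationary noise process. Randomized rules are allowed. The delay is evaluated at known positive nominal densities whose log likelihood ratios have exponential moments. As $\beta\to\infty$ with everything else fixed, the optimal Pollak delay is shown to be governed by the integer $j=\lfloor\alpha T\rfloor$. It is linear in $\beta$ if $j=0$. It exceeds the classical value $(\log\beta)/I$ by an explicit factor if $j=1$. If $j\ge2$, it exceeds that value by $(j+1-\alpha T+o(1))(\log_j\beta)/I$. Here $I$ is the average Kullback--Leibler number and $\log_j$ is the $j$-fold iterated logarithm. The optimal Lorden delay is shown to be linear in $\beta$ for every $\alpha<1$.
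\end{abstract}

\section{Introduction}

In quickest change detection, a sequence of observations is monitored so that a change in its law is noticed early and false alarms are rare \cite{page,lorden,pollak,lai98}. Traffic counts, neural recordings and electrocardiograms have a regular rhythm. For such data, Banerjee, Gurram and Whipps introduced independent and periodically identically distributed (i.p.i.d.) processes \cite{bgw,bayes}. They showed in \cite{bgw} that their Periodic-CUSUM algorithm has mean time to false alarm at least $\beta$ and delay $(1+o(1))(\log\beta)/I$. They also showed that this delay is optimal for the criteria of both Pollak and Lorden.

A basic example in \cite{bgw} is a periodic regression function observed in noise, and the false alarm guarantee requires that noise to be independent with a known density. In applications it may be heavy tailed, correlated or bursty. We ask how far the guarantee can be extended, and at what cost in delay.

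Earlier work on unknown noise is mainly of two kinds. In the first, the pre-change data are i.i.d.\ or exchangeable with an unknown law \cite{gordon,vovk,ramdas}. In the second, dependence is allowed, but the conditional laws of the data must admit suitable e-processes \cite{shin,saha}. For i.p.i.d.\ data, robustness to the post-change law is treated in \cite{oley}, with the pre-change law known. These results do not cover all stationary noise, and without periodicity this cannot be expected, since an i.i.d.\ post-change process is itself stationary.

A periodic change is different because it is tied to the clock. Stationary noise can imitate its shape, but can match its phase only by chance. In this paper, we determine how much this is worth. We require an alarm probability of at most $\alpha$ in $\beta$ samples for every stationary process, and we minimize the delay at the nominal model. Write
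\begin{equation}\label{eq:j}
\alpha T=j+\phi,\qquad j\in\{0,\dots,T-1\},\quad 0\le\phi<1,
\end{equation}
and let $\log_0\beta=\beta$ and $\log_{m+1}\beta=\log(\log_m\beta)$. Under the positivity and moment assumptions of Section~\ref{sec:model}, the optimal Pollak delay over randomized rules satisfies, as $\beta\to\infty$ with $\alpha$ and the model fixed,
\begin{equation}\label{eq:main}
\PD^*(\alpha,\beta)=
\begin{cases}
(1-\phi)\beta+O(\log\beta), & j=0,\\[1ex]
\left(\dfrac{\phi}{I}+(1-\phi)\max\left\{\dfrac2I,\dfrac1K\right\}+o(1)\right)\log\beta, & j=1,\\[2.5ex]
\dfrac{\log\beta+(1-\phi)\log_j\beta}{I}+O(\log_{j+1}\beta), & j\ge2.
\end{cases}
\end{equation}
Here $K$ is the smallest divergence rate between the post-change law and its nontrivial shifts. Thus the first-order Pollak delay of \cite{bgw} is compatible with arbitrary stationary noise exactly when $\alpha\ge2/T$. Each further $1/T$ of false alarm probability applies one more logarithm to the penalty, and the penalty is unbounded for every $\alpha<1$. We also show that the Lorden half of the result in \cite{bgw} has no such extension.

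Our algorithm uses two known ideas. One is the calibration of a fixed-sample test by time shifts \cite{harris,yuan} or cyclic permutations \cite{lei}. The other is joint detection and isolation \cite{nikiforov,lai00}, which was applied to i.p.i.d.\ data in \cite{oley}. To our knowledge, the expansion \eqref{eq:main} and the noise process that yields its lower bound are new.

\section{Model and Problem Formulation}\label{sec:model}

\subsection{Nominal Change Point Model}

Let $f,g_1,\dots,g_T$ be strictly positive densities on a common space, and put $g_{n+T}=g_n$ for all integers $n$. We assume that $T\ge2$ is the least period of the sequence of laws $\{g_n\}$. Under $\Prob_\nu$ the observations are independent, with
\[
X_n\sim f\quad(n<\nu),\qquad X_n\sim g_n\quad(n\ge\nu).
\]
Under $\Prob_\infty$ they are i.i.d.\ with density $f$.

The $X_n$ are residuals, from which a known periodic baseline has been removed. In the regression model of \cite{bgw}, $f$ is the noise density and $g_n=f(\cdot-\delta_n)$, where $\delta_n$ is the change in the regression function. A general i.p.i.d.\ baseline with positive densities on the real line is removed by applying its distribution functions phase by phase.

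Put $\ell_n=\log(g_n/f)$. We assume throughout that, for some $c_0>0$,
\begin{equation}\label{eq:mom}
\int e^{c_0|\ell_i|}g_k<\infty\qquad\text{for all }i,k.
\end{equation}
This holds for regression with Gaussian, Laplace, logistic or Student noise. Define
\[
I=\frac1T\sum_{i=1}^TD(g_i\|f),\qquad
K=\min_{1\le s<T}\frac1T\sum_{i=1}^TD(g_i\|g_{i+s}),\qquad
\gamma=\max\left\{\frac2I,\frac1K\right\}.
\]
All three numbers are positive and finite.

\subsection{Problem Formulation}

A rule is a stopping time $\tau\ge1$ that may use a random seed independent of the data. Its Pollak and Lorden delays are
\[
\PD(\tau)=\sup_\nu\Expect_\nu[\tau-\nu\mid\tau\ge\nu],\qquad
\LD(\tau)=\sup_\nu\operatorname*{ess\,sup}\Expect_\nu[\tau-\nu\mid X_1,\dots,X_{\nu-1},\ \tau\ge\nu],
\]
where conditioning events of probability zero are ignored.

\begin{definition}
For $\alpha\in(0,1)$ and an integer $\beta\ge1$, the class $\Cl$ consists of the rules such that
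\begin{equation}\label{eq:FA}
\Q(\tau\le\beta)\le\alpha\qquad\text{for every strictly stationary law }\Q\text{ of }\{X_n\}.
\end{equation}
We write $\PD^*(\alpha,\beta)=\inf_{\tau\in\Cl}\PD(\tau)$.
\end{definition}

For $\alpha=1/2$, condition \eqref{eq:FA} bounds the median time to false alarm from below. In general it gives a mean time to false alarm of at least $(1-\alpha)\beta$. We constrain a probability, as in \cite{lai98,huang}, because a large mean can be due to rare long runs \cite{mei}.

The class $\Cl$ is unchanged if $\Q$ is restricted to finitely dependent stationary processes of unspecified range. Indeed, these approximate any stationary law in total variation on the first $\beta$ coordinates. To see this, start an independent copy of the process at each point of a sparse Bernoulli sequence, and output a constant whenever the latest start is very old.

All limits below are taken as $\beta\to\infty$, with $\alpha$, $T$ and the densities fixed. The numbers $j$ and $\phi$ are those of \eqref{eq:j}.

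\section{Change Detection under Pollak's Criterion}\label{sec:pollak}

We first describe the algorithm. Draw $U$ uniformly from $\{0,\dots,T-1\}$, discard $U$ observations, and set $Y_t=X_{U+t}$. After the change, $Y_t$ has density $g_{t+U}$. A \emph{guesser} observes $\{Y_t\}$ without being told $U$. At a stopping time $\sigma$, possibly infinite, it announces a single guess $\hat s$ of $U$. An alarm is raised only when a guess is correct. We use two kinds of guessers.

The \emph{CUSUM guesser with threshold $A$} runs the Periodic-CUSUM recursion of \cite{bgw} for every phase $s\in\{0,\dots,T-1\}$:
\[
W_t^{(s)}=\big(W_{t-1}^{(s)}\big)^++\ell_{t+s}(Y_t),\qquad W_0^{(s)}=0.
\]
It stops when $\max_sW^{(s)}_t\ge A$ and announces a maximizing $s$.

The \emph{window guesser} uses $w=\lceil\gamma\log\beta+(\log\beta)^{2/3}\rceil$ and the sums
\[
G_t(s,h)=\sum_{i=t-h+1}^t\ell_{i+s}(Y_i),\qquad 1\le h\le w\le t.
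\]
Phase $s$ is \emph{accepted} at time $t$ if
\begin{equation}\label{eq:accept}
G_t(s,w)\ge2\log\beta\quad\text{and}\quad G_t(s,w)-G_t(s',h)\ge\log(\beta w)\ \text{ for all }s'\ne s,\ 1\le h\le w.
\end{equation}
At most one phase is accepted at any time. The guesser announces the first phase to be accepted.

For $m\ge1$, let guessers $1,\dots,m-1$ be CUSUM guessers with thresholds
\begin{equation}\label{eq:A}
A_i=\log\beta+\log_{m+1-i}\beta,\qquad 1\le i<m,
\end{equation}
and let guesser $m$ be the window guesser. We take $\beta$ large enough for these thresholds to be positive and increasing. The guessers run in parallel, and we set
\[
\tau_m=\min\big(\{U+\sigma_i:\ 1\le i\le m,\ \sigma_i<\infty,\ \hat s_i=U\}\cup\{\beta+1\}\big),\qquad \tau_0=\beta+1.
\]
Finally, $\tau^*$ tosses an independent coin at the start. It follows $\tau_j$ with probability $1-\phi$ and $\tau_{j+1}$ with probability $\phi$.

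\begin{lemma}\label{lem:FA}
For every stationary law $\Q$ we have $\Q(\tau_m\le\beta)\le m/T$. Hence $\tau^*\in\Cl$.
\end{lemma}
\begin{proof}
By stationarity, the conditional law of $\{Y_t\}$ given $U$ is $\Q$. The guesses are therefore independent of $U$, and each is correct with probability at most $1/T$.
\end{proof}

The thresholds have a simple explanation. Raising a threshold from $\log\beta$ to $\log\beta+x$ costs $x/I$ samples. In return, nominal noise wastes that guess with probability only of order $e^{-x}$, so the next guess can afford about $e^x$ extra samples. Running out of guesses costs about $\beta$ samples. With $m$ guesses, one should thus start from $x=\log_m\beta$.

Our main result is that no rule avoids this cost.

\begin{theorem}\label{thm:LB}
The following bounds hold uniformly over $\tau\in\Cl$.
\begin{enumerate}
\item[(a)] If $j=0$, then $\PD(\tau)\ge(1-\phi)\beta$.
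\item[(b)] If $j\ge1$, then
\[
\PD(\tau)\ge\frac{\log\beta+(1-\phi)\log_j\beta}{I}-O(\log_{j+1}\beta).
\]
\item[(c)] If $j=1$, then $\PD(\tau)\ge\big(\phi/I+(1-\phi)\gamma-o(1)\big)\log\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The proof of (b) builds a stationary noise containing $j+1$ imitations of the change, with distinct phases and increasing strengths. The earlier imitations are likely enough under $\Prob_\infty$ that a quick rule cannot afford to ignore the next one. Each imitation is in phase with probability $1/T$, so a rule that is too quick violates \eqref{eq:FA}.

The algorithm attains these bounds.

\begin{theorem}\label{thm:UB}
We have $\PD(\tau_1)\le\gamma\log\beta+O((\log\beta)^{2/3})$ and, for each fixed $m\ge2$,
\[
\PD(\tau_m)\le\frac{\log\beta+\log_m\beta}{I}+O(1).
\]
Moreover, both $\PD(\tau^*)$ and $\PD^*(\alpha,\beta)$ have the expansion \eqref{eq:main}.
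\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The upper bound carries over to the formulation of \cite{bgw}. Let $T\ge3$ and use $\tau_{T-1}$ with $T\beta$ in place of $\beta$. By Lemma~\ref{lem:FA}, its mean time to false alarm is at least $\beta$ under every stationary law. Its Pollak delay is at most $(\log\beta+\log_{T-1}\beta)/I+O(1)$. Theorem~\ref{thm:LB}, in contrast, uses \eqref{eq:FA}, and we do not claim it under a constraint on the mean alone.

\section{Change Detection under Lorden's Criterion}

For known noise, the two criteria have the same first-order value \cite{bgw}. For unknown noise they separate, because Lorden's criterion gives full weight to unlikely histories. Put
\[
\bar g=\frac1T\sum_{i=1}^Tg_i,\qquad J=\frac1T\sum_{i=1}^TD(g_i\|\bar g)=I-D(\bar g\|f).
\]
This is the Jensen--Shannon divergence between the phases, and $0<J\le\log T$.

\begin{theorem}\label{thm:lorden}
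\begin{enumerate}
\item[(a)] Every $\tau\in\Cl$ satisfies $\LD(\tau)\ge(1-\alpha)\lfloor\beta/(T+1)\rfloor$. Every rule with mean at least $\beta$ under all stationary laws satisfies $2\LD(\tau)+1\ge\beta/(2T+1)$.
\item[(b)] If \eqref{eq:FA} is required only for i.i.d.\ laws $\Q$, the optimal Lorden delay is $(1+o(1))(\log\beta)/J$.
\end{enumerate}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Since $\LD(\tau_0)=\beta$, the linear order in (a) is exact.

\section{Unknown Post-Change Law and Multiple Streams}

Suppose that the post-change law is one of $M$ laws $(g_1^{(l)},\dots,g_T^{(l)})$, with information numbers $I_l$ and with $M$ fixed.

\begin{theorem}\label{thm:M}
Assume that all densities are positive, that \eqref{eq:mom} holds for every pair of post-change densities, and that the $MT$ sequences of laws $\{g^{(l)}_{n+s}\}_{n\ge1}$, $1\le l\le M$, $0\le s<T$, are distinct. If $j\ge2$, a single rule in $\Cl$ has Pollak delay
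\[
\frac{\log\beta+(1-\phi)\log_j\beta}{I_l}+O(\log_{j+1}\beta)
\]
under law $l$, for every $l$. This is optimal for each $l$, up to the error term.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Taking $X_n$ to be a vector covers the distributed setting of \cite{bgw}, where one of $M$ independent streams changes, provided each stream satisfies the assumptions of Section~\ref{sec:model}. The false alarm guarantee then holds for all jointly stationary noise, with any dependence between the streams.

\section{An Example}

The simulation in \cite{bgw} uses $T=2$, $f=\mathcal N(0,1)$, $g_1=\mathcal N(1,1)$ and $g_2=\mathcal N(0.5,1)$. Here $I=5/16$, $K=1/8$ and $\gamma=8$, and the classical delay is asymptotic to $3.2\log\beta$. By \eqref{eq:main},
\[
\PD^*(\alpha,\beta)\sim
\begin{cases}
(1-2\alpha)\beta,&0<\alpha<1/2,\\
(12.8-9.6\alpha)\log\beta,&1/2\le\alpha<1.
\end{cases}
\]
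A longer period is more forgiving. With $T=24$ and $\alpha=0.1$, the penalty is asymptotic to $0.6(\log\log\beta)/I$. With $T=24$ and $\alpha=1/8$, it is asymptotic to $(\log\log\log\beta)/I$. The error terms depend on $T$ and the densities, so these are not numerical approximations for moderate $\beta$. Lemma~\ref{lem:FA}, however, holds for every $\beta$ and any choice of thresholds.

\section{Conclusions}

We determined the cost in nominal Pollak delay of controlling the false alarm probability under all stationary noise. The constraint amounts to a budget of $\alpha T$ guesses at the phase. Two guesses recover the first-order delay of the Periodic-CUSUM algorithm, and $j\ge2$ guesses leave a penalty asymptotic to $(\log_j\beta)/I$. Under Lorden's criterion the same protection forces a linear delay. We have not treated periods that grow with $\beta$, or the delay under noise other than the nominal one.

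\appendix

Below, $C$ and $c$ are positive constants that do not depend on $\beta$, on the change point or on the rule. Let
\[
S_{k,n}=\sum_{t=k}^n\ell_t(X_t),\qquad \rho_\nu(a)=\inf\{n\ge\nu:S_{\nu,n}\ge a\},
\]
with empty sums equal to zero. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^a$ with probability at most $e^{-a}$. We also use the variable
\[
V_\nu=1+\sum_{1\le k<\nu}e^{S_{k,\nu-1}}+\sum_{k>\nu}e^{-S_{\nu,k-1}},
\]
which is familiar from the analysis of the Shiryaev--Roberts statistic \cite{pollak}.

The sum of $D(g_t\|f)$ over $n$ consecutive times is within $TI$ of $nI$. So for an integrable stopping time $\sigma\ge\nu$, Wald's identity gives
\begin{equation}\label{eq:wald}
\big|\Expect_\nu S_{\nu,\sigma}-I\,\Expect_\nu[\sigma-\nu+1]\big|\le TI.
\end{equation}
The same holds conditionally on the seed and on the data before $\nu$. The next lemma collects standard random walk estimates.

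\begin{lemma}\label{lem:rw}
Uniformly in $\nu\ge1$ and $a,y\ge0$,
\[
\Expect_\nu V_\nu^{1/2}\le C,\qquad
\Prob_\nu\big(S_{\nu,\rho_\nu(a)}>a+y\big)\le Ce^{-c_0y},\qquad
\Expect_\nu[\rho_\nu(a)-\nu+1]\le a/I+C.
\]
\end{lemma}
\begin{proof}
Let $b_t=\int\sqrt{fg_t}\le1$. This is the mean of $e^{\ell_t/2}$ under $f$ and of $e^{-\ell_t/2}$ under $g_t$. A product of $n$ consecutive $b_t$ is at most $Ce^{-cn}$. Subadditivity of the square root gives the first bound.

Markov's inequality gives $\Prob_\nu(S_{k,k+n-1}\le a)\le Ce^{a/2-cn}$ for $k\ge\nu$. Hence $\rho_\nu(a)$ is integrable. Applying the same bound with $a=1$ after a first visit shows that the walk $S_{\nu,n}$ visits any unit interval at most $C$ times on average. By \eqref{eq:mom},
\begin{align*}
\Prob_\nu\big(S_{\nu,\rho_\nu(a)}>a+y\big)
&\le\sum_{n\ge\nu}\Prob_\nu\big(S_{\nu,n-1}\le a,\ \ell_n(X_n)>y+a-S_{\nu,n-1}\big)\\
&\le Ce^{-c_0y}\sum_{n\ge\nu}\Expect_\nu\big[e^{-c_0(a-S_{\nu,n-1})};\,S_{\nu,n-1}\le a\big]\le Ce^{-c_0y}.
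\end{align*}
The overshoot therefore has bounded mean, and \eqref{eq:wald} gives the third bound.
\end{proof}

The lower bound needs three more lemmas. The first says that a quick rule seldom waits for much more evidence than necessary.

\begin{lemma}\label{lem:quick}
Let $\PD(\tau)=d<\infty$ and let $\mathcal I$ be a set of $L$ consecutive positive integers. There is a constant $C_0$, depending only on the densities, such that for all $x>0$,
\[
\frac1L\sum_{\nu\in\mathcal I}\Prob_\nu\big(\tau>\rho_\nu(\log L+x)\big)\le\frac\Delta x,\qquad\text{where }\Delta=(Id-\log L)^++C_0.
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho_\nu(\log L+x)$. Note that $\tau<\infty$ almost surely under $\Prob_\nu$. On $\{\tau\ge\nu\}$,
\begin{equation}\label{eq:split}
x\,\one\{\tau>\rho\}\le\big(S_{\nu,\tau\wedge\rho}-\log L\big)+\big(\log L-S_{\nu,\tau}\big)^+.
\end{equation}
By \eqref{eq:wald},
\[
\Expect_\nu[S_{\nu,\tau\wedge\rho}-\log L;\,\tau\ge\nu]\le(Id+I+TI-\log L)\,\Prob_\nu(\tau\ge\nu)\le(Id-\log L)^++C.
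\]
Let $R_n=\sum_{k\in\mathcal I,\,k\le n}e^{S_{k,n}}$. On $\{\tau\ge\nu\}$ we have $R_\tau\le V_\nu e^{S_{\nu,\tau}}$. So the last term of \eqref{eq:split} is at most $\log^+(L/R_\tau)+\log V_\nu$. Lemma~\ref{lem:rw} gives $\Expect_\nu\log V_\nu\le C$. A change of measure gives
\[
\frac1L\sum_{\nu\in\mathcal I}\Expect_\nu\Big[\log^+\frac L{R_\tau};\,\tau\ge\nu\Big]
=\Expect_\infty\Big[\frac{R_\tau}L\log^+\frac L{R_\tau};\,\tau<\infty\Big]\le\frac1e,
\]
where $0\log^+\infty=0$. Take expectations in \eqref{eq:split} and average over $\nu$.
\end{proof}

Next we define an imitation of the change. Fix $x\ge0$. For $1\le k\le L$, let $r_k=\min\{\rho_k(\log L+x),2L\}$. Let $\mathsf B_k$ be the law of $(X_1,\dots,X_{2L})$ that follows $\Prob_k$ up to the stopping time $r_k$ and continues with i.i.d.\ $f$ observations. The \emph{burst of strength $x$} is the mixture $\mathsf B=L^{-1}\sum_{k=1}^L\mathsf B_k$. Its likelihood ratio with respect to i.i.d.\ $f$ data is
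\[
\Lambda=\frac1L\sum_{k=1}^Le^{S_{k,r_k}}.
\]
The burst runs until it has accumulated evidence $\log L+x$. The next lemma shows that its random position cancels the term $\log L$.

\begin{lemma}\label{lem:burst}
There is $c_1>0$ such that $\mathsf B(\Lambda>ze^x)\le Cz^{-c_1}$ for all $L\ge1$, $x\ge0$ and $z\ge2$. The same holds with $\{g_n\}$ replaced by any of its shifts.
\end{lemma}
\begin{proof}
It suffices to work under $\mathsf B_\nu$ for a fixed $\nu$. Let $H_1$ be the contribution to $\Lambda$ of the indices $k$ with $r_k<\nu$ or $k>r_\nu$. For $k<\nu$, the variable $e^{S_{k,r_k}}\one\{r_k<\nu\}$ depends only on data before $\nu$, so its mean is at most $1$. For $k>\nu$, the event $\{k>r_\nu\}$ is determined before time $k$, and on it the data from time $k$ onward are i.i.d.\ $f$. So $e^{S_{k,r_k}}\one\{k>r_\nu\}$ also has mean at most $1$. Thus $H_1$ has mean at most $1$.

Every other index satisfies $k\le r_\nu$ and $r_k\ge\nu$. For these indices,
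\[
S_{k,r_k}=S_{\nu,r_k}+
\begin{cases}S_{k,\nu-1},&k\le\nu,\\-S_{\nu,k-1},&k>\nu,\end{cases}
\qquad S_{\nu,r_k}\le\log L+x+H_2+H_3,
\]
where $H_2=(S_{\nu,r_\nu}-\log L-x)^+$ and $H_3=\max_{r_\nu\le n\le2L}S_{r_\nu+1,n}$. Let $V'$ be $V_\nu$ with the terms $k>r_\nu$ omitted. Then
\[
\Lambda\le H_1+e^xV'e^{H_2}e^{H_3}.
\]
The variables $V'$ and $H_2$ are determined at time $r_\nu$, so they have the same laws as under $\Prob_\nu$. By Lemma~\ref{lem:rw} and Ville's inequality, each of $V'$, $e^{H_2}$ and $e^{H_3}$ exceeds $(z/2)^{1/3}$ with probability at most $Cz^{-c}$. Also, $H_1>z/2$ has probability at most $2/z$. This proves the bound. The assumptions are invariant under shifts of $\{g_n\}$, which gives the last statement.
\end{proof}

The third lemma turns any short random sequence into stationary noise. Put $N=T\lfloor\beta/T\rfloor$. A \emph{cluster} is a random sequence of fixed length $N_0<N$, where $N_0$ is a multiple of $T$. For $u\ge0$, let $\Q_u$ be the law of $u$ i.i.d.\ $f$ observations followed by an independent copy of the cluster.

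\begin{lemma}\label{lem:embed}
Let $\tau\in\Cl$, and let $s_1,\dots,s_{j+1}$ be distinct residues modulo $T$. Suppose that $\Q_u(\tau>u+N_0)\le\epsilon_i$ whenever $u\equiv s_i$. Then
\[
\sum_{i=1}^{j+1}\epsilon_i\ge1-\phi-TN_0/N.
\]
\end{lemma}
\begin{proof}
Form a block of length $N$ by appending $N-N_0$ independent $f$ observations to the cluster. Concatenate independent blocks in both directions, with one block starting at time $u+1$, where $u$ is uniform on $\{0,\dots,N-1\}$. The resulting law $\Q$ is stationary.

Given a value $u<N-N_0$, the first $u+N_0\le\beta$ observations have law $\Q_u$. For each $i$, the event $\{u<N-N_0,\ u\equiv s_i\}$ has probability $(1-N_0/N)/T$. Hence
\[
j+\phi\ge T\,\Q(\tau\le\beta)\ge\Big(1-\frac{N_0}N\Big)\sum_{i=1}^{j+1}(1-\epsilon_i)\ge j+1-\sum_{i=1}^{j+1}\epsilon_i-\frac{TN_0}N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
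Write $d=\PD(\tau)$. Markov's inequality gives
\begin{equation}\label{eq:markov}
\Prob_\nu(\tau\ge\nu+L)\le d/L\qquad\text{for all }\nu,L\ge1.
\end{equation}

\emph{Part (a).} Choose $s$ uniformly modulo $T$, and then draw $X_n\sim g_{n+s}$ independently. This law is stationary and dominates $\Prob_1/T$. So $\Prob_1(\tau\le\beta)\le\alpha T=\phi$, and $d\ge\Expect_1[\tau-1]\ge(1-\phi)\beta$.

\emph{Part (b).} Put $y=\log_j\beta$. We may assume that $Id\le\log\beta+y$. Set
\[
L=T\Big\lfloor\frac\beta{Ty}\Big\rfloor,\qquad z=y^{1/c_1},\qquad
x_1=y-\log(y^3z),\qquad x_i=\tfrac12\log_{j+1-i}\beta\quad(2\le i\le j).
\]
For large $\beta$ we have $x_1>0$, and the number $\Delta$ of Lemma~\ref{lem:quick} is at most $2y$. Let $\lambda_0=1$ and $\lambda_i=\lambda_{i-1}ze^{x_i}$. We claim that, for large $\beta$,
\begin{equation}\label{eq:tower}
\lambda_{i-1}\le x_i/y^2\quad(2\le i\le j),\qquad \lambda_j\,d/L\le C/y.
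\end{equation}
Indeed, $\lambda_1=e^y/y^3$. If $j=1$, then $e^y=\beta$ and $d\le Cy$, which gives the claim. If $j\ge2$, then $x_2=e^y/2$, so $\lambda_1\le x_2/y^2$. Inductively, $\lambda_i\le zx_ie^{x_i}/y^2$ for $i\ge2$. For $i<j$ this is at most $e^{2x_i}/(2y^2)=x_{i+1}/y^2$, because $x_i\ge e^y/2$. For $i=j$ it is at most $\beta^{1/2+o(1)}$, while $d/L\le\beta^{-1+o(1)}$. This proves \eqref{eq:tower}.

Build a cluster from $j+1$ independent segments of length $2L$. For $i\le j$, segment $i$ is a burst of strength $x_i$ formed from the shifted densities $\{g_{t+i}\}$. In segment $j+1$, the observations are independent with densities $g_{t+j+1}$, $1\le t\le2L$. The residues $1,\dots,j+1$ are distinct modulo $T$, since $j+1\le T$.

Fix $i\le j+1$ and $u\equiv i$. Under $\Q_u$, segment $i$ occupies the times $v+1,\dots,v+2L$, where $v=u+2(i-1)L$. As $T$ divides $L$, we have $g_{t+i}=g_{v+t}$. Thus segment $i$ is in phase with a real change.

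Let $\Q'$ be obtained from $\Q_u$ by replacing the first $i-1$ segments by i.i.d.\ $f$ data. The density of $\Q_u$ with respect to $\Q'$ is the product of the likelihood ratios of those segments. By Lemma~\ref{lem:burst}, it exceeds $\lambda_{i-1}$ with $\Q_u$-probability at most $C/y$. Therefore
\begin{equation}\label{eq:transfer}
\Q_u(\tau>u+N_0)\le C/y+\lambda_{i-1}\,\Q'(\tau>v+2L).
\end{equation}

Suppose that $i\le j$. The start $\nu$ of the burst is uniform on $\{v+1,\dots,v+L\}$. Given $\nu$, the law $\Q'$ agrees with $\Prob_\nu$ up to time $\min\{\rho_\nu(\log L+x_i),v+2L\}$. Lemma~\ref{lem:quick} and \eqref{eq:markov} give
\[
\Q'(\tau>v+2L)\le\Delta/x_i+d/L.
\]
If $i=j+1$, then $\Q'$ agrees with $\Prob_{v+1}$ up to time $v+2L$, and this probability is at most $d/L$.

By \eqref{eq:tower}, \eqref{eq:transfer} and $\Delta\le2y$, Lemma~\ref{lem:embed} applies with $\epsilon_1=\Delta/x_1+C/y$ and with $\epsilon_i=C/y$ for $i\ge2$. Since $N_0/N\le C/y$, we obtain
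\[
\Delta\ge(1-\phi-C/y)\,x_1=(1-\phi)y-O(\log y).
\]
The right side tends to infinity, so $\Delta=Id-\log L+C_0$ for large $\beta$. As $\log L=\log\beta-\log y+o(1)$, part (b) follows.

\emph{Part (c).} If $K\ge I/2$, then $\gamma=2/I$ and (b) suffices. Let $K<I/2$, and let the shift $s$ attain the minimum defining $K$. We may assume that $d\le\gamma\log\beta$. Take $L$ as in (b), with $y=\log\beta$. For small fixed $\eta>0$, put
\[
n=\lfloor(1-\eta)(\log\beta)/K\rfloor,\qquad
x=(1-\eta)nI-\log L\sim\big((1-\eta)^2I/K-1\big)\log\beta.
\]
Then $x>0$ for large $\beta$. Build a cluster of length $3L$ as follows. Choose $k$ uniformly in $\{1,\dots,L\}$. Given $k$, the observations are independent. Position $t$ has density $f$ if $t<k$, density $g_t$ if $k\le t<k+n$, and density $g_{t+s}$ otherwise. Write $\nu=u+k$.

If $u\equiv0$, then given $k$ the law $\Q_u$ agrees with $\Prob_\nu$ up to time $\nu+n-1$. By Chebyshev's inequality, $\rho_\nu(\log L+x)\le\nu+n-1$ with $\Prob_\nu$-probability $1-o(1)$, uniformly in $\nu$. Lemma~\ref{lem:quick} gives $\Q_u(\tau>u+3L)\le\Delta/x+o(1)$.

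If $u\equiv s$, then given $k$ the density of $\Q_u$ with respect to $\Prob_\nu$ is $\prod_{t=k}^{k+n-1}(g_t/g_{t+s})(X_{u+t})$. Under $\Q_u$, its logarithm has mean $nK+O(1)$ and variance $O(n)$. So it is at most $e^{(1+\eta)nK}\le\beta^{1-\eta^2}$ with probability $1-o(1)$. By \eqref{eq:markov},
\[
\Q_u(\tau>u+3L)\le o(1)+\beta^{1-\eta^2}d/L=o(1).
\]
Lemma~\ref{lem:embed} now gives $\Delta\ge(1-\phi-o(1))x$. Hence
\[
\liminf_{\beta\to\infty}\frac{Id}{\log\beta}\ge1+(1-\phi)\big((1-\eta)^2I/K-1\big).
\]
Let $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Fix $m\ge1$. From now on, all statistics are indexed by the original time $n=U+t$. Under $\Prob_\infty$, Ville's inequality and a union bound over starting points show that a given CUSUM reaches $A$ by time $\beta$ with probability at most $\beta e^{-A}$. A given phase is accepted at a given time with probability at most $\beta^{-2}$. Since $\beta e^{-A_i}=1/\log_{m-i}\beta$,
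\begin{equation}\label{eq:nominal}
\Prob_\infty(\tau_m\le\beta)\le C/\log_{m-1}\beta.
\end{equation}
Fix $\nu\le\beta+1$, condition on $U$, and work under $\Prob_\nu$. The first post-change time seen by the guessers is $\nu'=\max\{\nu,U+1\}<\nu+T$.

\emph{The window guesser.} On a window that starts at or after $\nu'$, the mean of $G(U,w)$ is at least $wI-C$. For $s'\ne U$, the mean of $G(U,w)-G(s',h)$ is at least
\[
(w-h)I+hK-C\ge w\min\{I,K\}-C.
\]
These means exceed the thresholds in \eqref{eq:accept} by at least $c(\log\beta)^{2/3}$. By Kolmogorov's maximal inequality, $U$ fails to be accepted on such a window with probability at most $q=C(\log\beta)^{-1/3}$.

Let $E_m$ be the event that the window guesser guesses wrongly by time $\beta$. Windows ending before $\nu'$ contribute at most $T/\beta$ to its probability. For a window ending at $n\ge\nu'$, the true log likelihood ratio with respect to i.i.d.\ $f$ data is $G(U,h)$, with $h=\min\{w,n-\nu'+1\}$. By Markov's inequality, a wrong phase is accepted there with probability at most $T/(\beta w)$.

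Divide the times from $\nu'$ onward into blocks of length $w$. A guess in block $k$ requires that $U$ was not accepted at the end of any of the first $k-2$ blocks. Those blocks are independent of every window ending in block $k$. Hence
\begin{equation}\label{eq:Em}
\Prob_\nu(E_m)\le\frac T\beta+\sum_{k\ge1}q^{(k-2)^+}\,w\,\frac T{\beta w}\le\frac C\beta.
\end{equation}

\emph{The CUSUM guessers.} For $i<m$, let $\xi_i=\rho_{\nu'}(A_i)$. Let $E_i$ be the event that some $W^{(s)}$ with $s\ne U$ reaches $A_i$ by time $\min\{\xi_i,\beta\}$. Times before $\nu'$ contribute at most $T/\log_{m-i}\beta$ to its probability.

For later times, fix $\eta>0$ with $(1+\eta)(1-K/I)^++2\eta<1$, and put $n_0=\lceil(1+\eta)A_i/I\rceil$. With probability at least $1-C/\log\beta$, the following hold for all $s\ne U$.
\begin{itemize}
\item $\xi_i<\nu'+n_0$. This follows from Chebyshev's inequality.
\item $W^{(s)}_{\nu'-1}\le\eta A_i$. This follows from Ville's inequality, applied to the pre-change data in reverse order.
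\item Every sum of consecutive scores of phase $s$ within $[\nu',\nu'+n_0)$ is at most $n_0(I-K)^++\eta A_i$. This follows from Kolmogorov's inequality, since the means of these scores average at most $I-K$ over a period.
\end{itemize}
For large $\beta$, these statements keep every wrong CUSUM below $A_i$ from $\nu'$ through $\xi_i$. Thus
\begin{equation}\label{eq:Ei}
\Prob_\nu(E_i)\le C/\log_{m-i}\beta,\qquad1\le i<m.
\end{equation}

\emph{The delay of $\tau_m$.} Put $\xi_0=\nu'-1$. Let $\xi_m$ be the first time of the form $\xi_{m-1}+kw$, $k\ge1$, at which $U$ is accepted. Then $\xi_1\le\dots\le\xi_m$. Outside $E_i$ we have $\tau_m\le\xi_i$, because either guesser $i$ has guessed correctly by time $\xi_i$, or $\xi_i\ge\beta+1$. Considering the first $i$ for which $E_i$ fails, we get
\begin{equation}\label{eq:telescope}
(\tau_m-\nu)^+\le(\xi_1-\nu)+\sum_{i=1}^{m-1}\one_{E_i}(\xi_{i+1}-\xi_i)+\beta\one_{E_m}.
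\end{equation}
For $i<m$, the event $E_i$ is determined at time $\xi_i$. Given the data up to that time, $\xi_{i+1}-\xi_i$ has mean at most $C\log_{m-i}\beta$. For $i\le m-2$ this follows from Lemma~\ref{lem:rw} and \eqref{eq:A}. For $i=m-1$ the mean is at most $w/(1-q)$. By \eqref{eq:Em} and \eqref{eq:Ei}, the terms of \eqref{eq:telescope} after the first have total mean $O(1)$. By \eqref{eq:nominal}, this remains true conditionally on $\{\tau_m\ge\nu\}$.

Given $U$, the first term is independent of $\{\tau_m\ge\nu\}$. Its mean is at most $A_1/I+C$ if $m\ge2$, and at most $w/(1-q)+T$ if $m=1$. This proves the bounds on $\PD(\tau_m)$.

\emph{The delay of $\tau^*$.} Denote these bounds by $d_m$, and put $d_0=\beta$. By \eqref{eq:nominal}, the conditional probability that $\tau^*$ follows $\tau_j$, given $\tau^*\ge\nu$, is $1-\phi+O(1/\log_j\beta)$, uniformly in $\nu\le\beta+1$. Since $|d_j-d_{j+1}|=O(\log_j\beta)$,
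\[
\PD(\tau^*)\le(1-\phi)d_j+\phi\,d_{j+1}+O(1).
\]
Together with Lemma~\ref{lem:FA} and Theorem~\ref{thm:LB}, this gives all three cases of \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lorden}]
\emph{Part (a).} Let $d=\LD(\tau)<\infty$ and $L\ge1$. Form a block of $TL$ independent observations, in which position $t$ has density $g_{t+i}$ for $(i-1)L<t\le iL$. Concatenating independent blocks with a uniform offset gives a stationary law $\Q$.

Condition on the offset. An in-phase segment of length $L$ then starts every $TL$ steps, the first of them by time $TL$. Let $\nu$ be such a start. Because the densities are positive, the law of the data before $\nu$ is absolutely continuous with respect to $\Prob_\infty$. The definition of $\LD$ and Markov's inequality show that $\{\tau\ge\nu+L\}$ has at most $d/L$ times the probability of $\{\tau\ge\nu\}$. Iterating and averaging over the offset,
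\[
\Q\big(\tau\ge(kT+1)L\big)\le(d/L)^k,\qquad k\ge1.
\]
The first claim is trivial for $\beta\le T$. Otherwise it follows from $k=1$ and $L=\lfloor\beta/(T+1)\rfloor$. For the second claim, take $L=\lfloor2d\rfloor+1$. The mean of $\tau$ under $\Q$ is then at most $(T+1)L+TL\sum_{k\ge1}2^{-k}=(2T+1)L$.

\emph{Part (b).} We use \cite[Theorem 1]{bgw}. It states that, for known i.p.i.d.\ laws with average divergence $I'\in(0,\infty)$, a rule with mean time to false alarm at least $B$ has Pollak delay at least $(1-o(1))(\log B)/I'$ as $B\to\infty$. A random seed can be treated as an uninformative coordinate of the observations.

The value $\LD(\tau)$ depends on $f$ only through its null sets. It therefore bounds from above the Pollak delay of $\tau$ when $f$ is replaced by $\bar g$. In that model $I'=J$, and the constraint allows $B=(1-\alpha)\beta$. This gives the lower bound.

For the upper bound we use the $k$-sample e-variable of Turner, Ly and Gr\"unwald \cite{turner}. Let
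\[
\zeta_k=\sum_{i=1}^T\log\frac{g_i}{\bar g}\big(X_{(k-1)T+i}\big).
\]
If the data are i.i.d.\ with any marginal law $\mu$, the mean of $e^{\zeta_k}$ is $\prod_i\int(g_i/\bar g)\,d\mu$. The factors have average $1$, so their product is at most $1$. By Ville's inequality and a union bound, the CUSUM of the $\zeta_k$ with threshold $\log(\beta/\alpha)$ stops by time $\beta$ with probability at most $\alpha$. On complete post-change periods, the $\zeta_k$ are i.i.d.\ with mean $TJ$ and are at most $T\log T$. Wald's identity bounds the Lorden delay by $(\log\beta)/J+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
The lower bound is Theorem~\ref{thm:LB}(b) for each law. For the upper bound, let each guesser compare the $MT$ pairs $(l,s)$ in place of the $T$ phases, and announce the phase of the pair it selects. It still makes a single guess, so Lemma~\ref{lem:FA} is unchanged.

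Let $K'>0$ be the smallest average divergence between two of the $MT$ sequences. Define $w$ using $\gamma=\max\{2/\min_lI_l,\,1/K'\}$. Under law $l$, the true pair has average mean score $I_l$, and every other pair has average mean score at most $I_l-K'$. Together with \eqref{eq:mom} and the fact that the scores are log likelihood ratios, these are the only properties of the competing hypotheses used in the proof of Theorem~\ref{thm:UB}. That proof therefore applies with $MT$ in the union bounds. For $m\ge2$, the value of $\gamma$ affects only the $O(1)$ term.
\end{proof}

\end{document}
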